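# Deterministic Lattice Approximation When the Violated Constraints Have Small Expected Rank

Claude

*Autonomous unpublished manuscript*

Let $C$ be an $n\times r$ matrix with entries in $[-1,1]$, let $p\in[0,1]^r$, and give the $i$th row a tolerance $\lambda_i$. Raghavan's algorithm rounds $p$ within the tolerances when the Chernoff bounds for the rows sum to less than one. We replace this by a condition on rank. Suppose that the rows violated by independent randomized rounding span a space of expected dimension at most $\rho$, where $\rho\ge1$. For each fixed $\varepsilon>0$, a deterministic algorithm then finds, with polynomially many operations on real numbers, a 0–1 vector whose error in row $i$ is at most $(1+\varepsilon)\lambda_i+O_\varepsilon(\rho^{1/2+\varepsilon}\ln^2 n)$. The coefficient of $\lambda_i$ cannot be less than $1$, nor the exponent of $\rho$ less than $1/2$.

## MOTIVATIONS AND MAIN RESULTS

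Randomized rounding is usually analyzed by adding up the probabilities that the individual constraints are violated. Raghavan [17] showed that a rounding can be found deterministically whenever this sum, estimated by Chernoff bounds, is below one. He noted that the sum ignores correlations among the constraints, and asked whether algebraic properties of the matrix, such as its rank, could give a stronger result.

We give such a result. The sum of the probabilities is the expected *number* of violated constraints, and we show that it suffices to bound their expected *rank*. If this is at most $\rho$, with $\rho\ge 1$, all tolerances can be met up to a factor $1+\varepsilon$ and an additive term $O_\varepsilon(\rho^{1/2+\varepsilon}\ln^2n)$ (Theorem 9). The matrix may have full rank, and randomized rounding may almost always violate most of its rows.

The closest earlier results are those of the partial coloring method [20, 13], which has been made deterministic [11] and applied to rounding [2]. They allow a large sum of tail bounds, but the sum still has one term for each row. To our knowledge the rank condition is new, even as a condition for existence.

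Section 1 states the problem and proves the probabilistic facts we need. Section 2 constructs a decision tree of polynomial size and shows that it has a good leaf. Section 3 deduces the rank theorem and compares it with earlier work, and Section 4 applies it to packing.

Throughout, $\varepsilon$ is fixed, the exponent of the running time depends on it, and operations on reals have unit cost. Because of the additive term, we gain nothing for rows on which Raghavan's bound is already $O(\ln^2 n)$.

## 1. LATTICE APPROXIMATION AND RANK

Let $C$ have rows $c_1,\dots,c_n\in[-1,1]^r$, where $n\ge2$, and put $L=\ln 2n$. Given $p\in[0,1]^r$, we seek $q\in\{0,1\}^r$ with small discrepancies $\Delta_i(q)=|c_i\cdot(q-p)|$. Let $X\in\{0,1\}^r$ have independent coordinates with $E[X_j]=p_j$, and write $\operatorname{rk}(S)$ for the rank of a set $S$ of rows. Our condition on tolerances $\lambda_i\ge0$ is

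$$E\big[\operatorname{rk}\{i:\Delta_i(X)>\lambda_i\}\big]\le\rho. \tag{1.1}$$

We first work with a convex version of it. For an integer $h\ge1$ and a vector $x$ indexed by rows, let

$$f_h(x)=\frac1h\max\Big\{\sum_{i\in I}x_i:\ |I|=\operatorname{rk}(I)\le h\Big\}. \tag{1.2}$$

The empty set is allowed. Thus $f_h$ is nonnegative, nondecreasing, convex, positively homogeneous, and 1-Lipschitz in the maximum norm. The convex condition is

$$E\big[f_h\big(\Delta_1(X)/\lambda_1,\dots,\Delta_n(X)/\lambda_n\big)\big]\le1. \tag{1.3}$$

In (1.3) we allow a set of *exempt* rows, of rank at most $h$. They have $\lambda_i=0$, and their ratios are read as $0$. All other tolerances are positive.

Below, $A$ denotes a matrix with at most $2n$ rows $a_i$ and entries in $[-\eta,\eta]$, in which the negative of every row is also a row. We define $f_h$ for $A$ in the same way, so that $f_1(Az)=\|Az\|_\infty$. Let $\mathcal D$ consist of the rows $a_i$ and the differences $a_i-a_{i'}$ with $i<i'$. Then $n+|\mathcal D|\le4n^2=e^{2L}$. We write $|u|$ for Euclidean length, and a maximum over an empty set is $0$.

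### 1.1. Comparing Two Random Sums

A centered random variable $\xi$ has *kernel* $\tau=\tau(\xi)$ if $E[\xi g(\xi)]=E[\tau g'(\xi)]$ for all smooth $g$ with bounded derivative. Integration by parts gives the three cases we use.

- A Gaussian variable has its variance as kernel.
- If $Y$ has the beta distribution with parameters $\alpha p$ and $\alpha(1-p)$, then $Y-p$ has kernel $Y(1-Y)/\alpha$, whose mean is $p(1-p)/(1+\alpha)$.
- For $p=1/2$, the symmetric variable $\xi=2Y-1$ has kernel $(1-\xi^2)/\alpha$, whose mean is $1/(1+\alpha)$.

For a sum $Z=\sum_j\xi_jv_j$ with fixed vectors $v_j\in\mathbb R^r$ and independent coefficients of these kinds, put

$$Q_Z(u)=\sum_j\tau_j\,(u\cdot v_j)^2.$$

The following is a version of the Sudakov–Fernique inequality for $f_h$. The interpolation follows Chatterjee [5], with kernels used as in [8]. Gordon [9] compared sums of the largest coordinates of Gaussian vectors.

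**THEOREM 1.** *Let $Z,Z'$ be independent sums as above, and let $\kappa=E[\max_{u\in\mathcal D}(Q_Z(u)-Q_{Z'}(u))^+]$. For every $x$ and $h$,*

$$E[f_h(x+AZ)]\le E[f_h(x+AZ')]+O(\sqrt{L\kappa}). \tag{1.4}$$

*Proof.* Suppose $x$ has distinct nonzero coordinates. By the greedy algorithm for matroids, $\partial_if_h(x)=1/h$ if $x_i>0$ and the rows $i'$ with $x_{i'}>x_i$ have rank less than $h$ and do not span $a_i$. Otherwise $\partial_if_h(x)=0$. Hence $\partial_if_h$ does not increase when another coordinate is raised, and does not decrease when all coordinates are raised equally.

For $\beta>0$ let $\tilde f(x)=E[f_h(x+W/\beta)]$, where $W$ has independent standard logistic coordinates. Then $\tilde f$ is smooth and $|\tilde f-f_h|=O(L/\beta)$. By the previous paragraph, its Hessian $H$ has nonpositive off-diagonal entries and nonnegative row sums. The derivative of the logistic density is bounded in absolute value by the density itself. So $H_{ii}\le\beta\,\partial_i\tilde f$, and $\operatorname{tr}H\le\beta$. It follows that

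$$(Az)^TH(Az)=\sum_{u\in\mathcal D}\omega_u(u\cdot z)^2,\qquad \omega_u\ge0,\qquad\sum_u\omega_u\le\beta.$$

Here $\omega_u=-H_{ii'}$ for $u=a_i-a_{i'}$, and $\omega_u$ is the $i$th row sum for $u=a_i$. Applying the kernel identity to each coefficient gives

$$\frac d{dt}E\big[\tilde f(x+\sqrt t\,AZ+\sqrt{1-t}\,AZ')\big]=\frac12E\Big[\sum_u\omega_u\big(Q_Z(u)-Q_{Z'}(u)\big)\Big]\le\frac{\beta\kappa}2.$$

Integrate over $0<t<1$ and optimize $\beta$. ∎

Let $G_p$ be the centered Gaussian vector with independent coordinates of variances $p_j(1-p_j)$.

**THEOREM 2.** *For $0<\varepsilon\le1/2$,*

$$E[f_h(AG_p)]\le(1+2\varepsilon)E[f_h(A(X-p))]+O(\eta L/\varepsilon).$$

*Proof.* Ignore the integral $p_j$. Let the $Y_j$ be independent beta variables with parameters $\varepsilon p_j$ and $\varepsilon(1-p_j)$. Randomized rounding of $Y$ has the distribution of $X$. By convexity, $E[f_h(A(Y-p))]\le E[f_h(A(X-p))]$.

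For $u\in\mathcal D$, the variable $Q_{Y-p}(u)$ is a sum of independent terms in $[0,b]$, where $b=\eta^2/\varepsilon$. Its mean is $\mu_u=Q_{G_p}(u)/(1+\varepsilon)$. Since $1-e^{-\varepsilon}\ge\varepsilon(1-\varepsilon)$, the usual Chernoff computation gives

$$E\big[\exp\big(\tfrac\varepsilon b\,((1-\varepsilon)\mu_u-Q_{Y-p}(u))\big)\big]\le1.$$

Apply Theorem 1 with $Z=\sqrt{(1-\varepsilon)/(1+\varepsilon)}\,G_p$ and $Z'=Y-p$. Summing the last display over $u$ and using Jensen's inequality gives $\kappa\le(b/\varepsilon)\ln(1+|\mathcal D|)=O(\eta^2L/\varepsilon^2)$. ∎

### 1.2. The Existence of a Small Subspace

The maximum $f_1$ can be far larger than $f_h$. We show that, for Gaussian vectors, a set of rows of small rank is responsible. For a set $S$ of rows of $A$, let

$$\operatorname{wd}(S)=E\big[\max_{i\notin S}|a_i\cdot G_p|\big].$$

**THEOREM 3.** *Suppose $E[f_h(AG_p)]\le2$. For every integer $d\ge2$ there is a set $S$ with $\operatorname{rk}(S)=O_d(h^{1+1/(d-1)})$ and $\operatorname{wd}(S)\le64d^{3/2}$.*

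*Proof.* The rows for which $a_i\cdot G_p$ has variance above $9$ have rank less than $h$, because $3\sqrt{2/\pi}>2$. Put them in $S$ and disregard them from now on.

Let $t=16d$, and let $m$ be the least integer exceeding $d(2dh)^{1/(d-1)}$. Then $\binom md\ge(m/d)^d>2mh$. Suppose, for a contradiction, that every subspace $F$ of dimension at most $mh$ satisfies

$$E\big[\max_{a_i\notin F}|a_i\cdot G_p|\big]>4t\sqrt d. \tag{1.5}$$

Take independent copies $G_1,\dots,G_m$ of $G_p$. Call $b$ *good* if the rows with $|a_i\cdot G_b|>t$ have rank less than $h$. Let $H_b$ be their span if $b$ is good, and $\{0\}$ otherwise. If $b$ is not good then $f_h(AG_b)>t$, which has probability at most $2/t$.

For each set $K$ of $d$ indices put

$$F_K=\sum_{b\notin K}H_b,\qquad G_K=d^{-1/2}\sum_{b\in K}G_b.$$

Then $G_K$ is a copy of $G_p$ independent of $F_K$. Let $a_K$ be the first row outside $F_K$ that maximizes $|a_i\cdot G_K|$. Given $F_K$, this maximum has variance at most $9$, by the Gaussian Poincaré inequality. By (1.5), it exceeds $2t\sqrt d$ except with probability $9/(4t^2d)$.

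For $b\in K$, the vector $G_b-G_K/\sqrt d$ is independent of $(G_K,F_K)$. Its inner product with $a_K$ is therefore less than $t$ in absolute value, except with probability $9/t^2$. When both estimates hold, $|a_K\cdot G_b|>t$.

Call $K$ *special* if $a_K\in H_b$ for every $b\in K$. We have shown that this fails with probability at most $2d/t+9d/t^2+9/(4t^2d)<1/2$. So in some outcome more than $mh$ sets are special.

If $K'\ne K$ is special, it contains some $b\notin K$, and then $a_{K'}\in H_b\subseteq F_K$. Since $a_K\notin F_K$, the rows $a_K$ of the special sets are linearly independent. But they all lie in $\sum_bH_b$, whose dimension is at most $mh$.

Hence (1.5) fails for some $F$, and we add the rows in $F$ to $S$. ∎

## 2. A DECISION TREE OF POLYNOMIAL SIZE

The decision tree in [17] has $2^r$ leaves, and an estimator guides the walk down it. We instead use estimators to group the variables into $O(L)$ combined moves at a time. A random signing of these moves is almost as good as a Gaussian step in the sense of Theorem 1, and all the signings can be enumerated. The idea of enumerating after a reduction to logarithmic dimension is due to Meka [14], who used it to estimate Gaussian suprema.

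As in [13], a row that reaches its limit is held fixed from then on. The function $f_h$ bounds the rank of these rows. Theorem 3 keeps a row from jumping far past its limit in one step.

### 2.1. Finding the Subspace

We use three published algorithms, all deterministic.

(a) Given $N$ vectors, one can compute in polynomial time a linear map into dimension $O(\ln N)$ that multiplies each pairwise distance by a factor in $[1,2]$ [7].

(b) In time $2^{O(k)}$ one can compute points of $\mathbb R^k$ with nonnegative weights such that, for every seminorm, the weighted sum of its values is within a factor $2$ of its standard Gaussian mean [14, Theorem 4.1].

(c) A submodular set function can be minimized with polynomially many evaluations and arithmetic operations [19].

**THEOREM 4.** *For each $\varepsilon>0$ there is a constant $M\ge1$ with the following property. If $E[f_h(AG_p)]\le2$, we can find in polynomial time a set $S$ with $\operatorname{rk}(S)=O_\varepsilon(h^{1+\varepsilon})$ and $\operatorname{wd}(S)\le M$.*

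*Proof.* Apply (a) to the vectors $(a_{ij}\sqrt{p_j(1-p_j)})_j$. By the Sudakov–Fernique inequality, this changes each $\operatorname{wd}(S)$ by a factor of at most $2$. Then (b) gives a function $w(S)$ that is within a factor $4$ of $\operatorname{wd}(S)$ for all $S$. It is a nonnegative combination of polynomially many functions of the form $S\mapsto\max_{i\notin S}|z_i|$, and so is submodular.

Let $h'$ be the rank bound of Theorem 3 for $d=1+\lceil1/\varepsilon\rceil$. Use (c) to minimize $\operatorname{rk}(S)/h'+w(S)$. By Theorem 3 the minimum is $O(d^{3/2})$, which bounds both terms. ∎

### 2.2. Pessimistic Estimators inside a Subspace

Let $0<\alpha\le1/100$ and $\nu=1+10\alpha$. A vector indexed by a set $B$ of coordinates is extended by zeros, and $u_B$ denotes the restriction of $u$ to $B$. The next theorem is a deterministic form of Bansal's rounding [1], proved by a potential argument in the manner of [11].

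**THEOREM 5.** *Let $F$ be a subspace of $\mathbb R^r$. Given vectors $\phi_m\in[-\alpha,\alpha]^B$ and weights $w_m\ge0$, we can find in polynomial time a vector $v\in[-1,1]^B$, orthogonal to $F$ and with at most $2(\dim F+2)/\alpha$ coordinates in $B$ different from $\pm1$, such that*

$$\sum_mw_me^{\phi_m\cdot v}\le\sum_mw_me^{\nu|\phi_m|^2/2}. \tag{2.1}$$

*Proof.* Put

$$\Phi_m(v)=\phi_m\cdot v+\frac\nu2\sum_j\phi_{mj}^2(1-v_j^2),\qquad\Psi(v)=\sum_mw_me^{\Phi_m(v)}.$$

It suffices to move from $v=0$ to a vector of the required form without increasing $\Psi$.

Suppose $N>2(\dim F+2)/\alpha$ coordinates of $v$ lie in $(-1,1)$. With $\pi_m=w_me^{\Phi_m(v)}$, define the quadratic forms

$$P(\delta)=\sum_m\pi_m(\nabla\Phi_m\cdot\delta)^2,\qquad R(\delta)=\sum_m\pi_m\sum_j\phi_{mj}^2\delta_j^2.$$

The form $R$ is diagonal, and $P_{jj}\le(1+\nu\alpha)^2R_{jj}$. Consider the vectors supported on the $N$ coordinates and orthogonal to $F$, $v$ and $\nabla\Psi(v)$. They form a space of dimension at least $N/(1+\alpha)$. This space contains a unit vector $\delta$ with

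$$P(\delta)\le(1+\alpha)(1+\nu\alpha)^2R(\delta).$$

Indeed, if $R$ vanishes on a nonzero vector of the space, so does $P$. Otherwise take an $R$-orthonormal basis. The values of $P$ on it sum to at most $(1+\nu\alpha)^2N$, so some basis vector will do after rescaling.

Let $0<t\le\alpha/\sqrt{|B|}$. The step $t\delta$ changes $\Phi_m$ by $z-s$, where $z=t\nabla\Phi_m\cdot\delta$ and $s=\frac\nu2t^2\sum_j\phi_{mj}^2\delta_j^2$. Both $|z|$ and $s$ are at most $\alpha$, so

$$e^{z-s}\le1+z+\tfrac12(1+\alpha)z^2-(1-\alpha)^2s.$$

The linear terms cancel in the sum over $m$. Therefore

$$\Psi(v+t\delta)-\Psi(v)\le\tfrac12t^2\big[(1+\alpha)^2(1+\nu\alpha)^2-(1-\alpha)^2\nu\big]R(\delta)\le0.$$

Take the largest such $t$ that keeps $v$ in the cube. Each step sends a coordinate to $\pm1$ or raises $|v|^2$ by $\alpha^2/|B|$, so the number of steps is polynomial. ∎

We now construct the combined moves. They play the part of a sparse Johnson–Lindenstrauss map (compare [6]). Put

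$$k=\lceil10L/\alpha^3\rceil,\qquad\gamma=(1-\alpha)\alpha^2/2.$$

**THEOREM 6.** *Let $F$ be a subspace, and let $B_1,\dots,B_k$ be disjoint sets of coordinates. Let $\mathcal U$ be a list of at most $e^{3L}$ vectors in $[-2\eta,2\eta]^r$, with numbers $V(u)\ge\max(4k\eta^2/\alpha,\ \max_b|u_{B_b}|^2)$. We can find in polynomial time vectors $v_b\in[-1,1]^{B_b}$, each of the form described in Theorem 5, such that for every $u\in\mathcal U$*

$$\sum_b(u\cdot v_b)^2\le2kV(u), \tag{2.2}$$

*and, for all independent $\tau_b\in[0,1/\alpha]$ with means at most $1$,*

$$E\Big[\Big(\sum_b\tau_b(u\cdot v_b)^2-(1+17\alpha)kV(u)\Big)^+\Big]\le\gamma^{-1}e^{-9L}V(u). \tag{2.3}$$

*Proof.* Write $z_b(u)=u\cdot v_b/\sqrt{V(u)}$, and let

$$\psi(z)=\cosh^k(z\sqrt{\alpha/k}),\qquad\chi(z)=1-\alpha+\alpha\psi(z).$$

We have $\psi(z)=E[e^{sz}]$, where $s$ is $\sqrt{\alpha/k}$ times a sum of $k$ independent signs. The vector $s\,u_{B_b}/\sqrt{V(u)}$ has entries in $[-\alpha,\alpha]$ and length at most $|s|$. Also $E[e^{\nu s^2/2}]\le(1-\nu\alpha)^{-1/2}$, since the even moments of $s$ are at most those of a Gaussian of variance $\alpha$.

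Choose $v_1,\dots,v_k$ in turn. To choose $v_b$, apply Theorem 5 to $\sum_u\prod_{b'\le b}\chi(z_{b'}(u))$, which is a nonnegative combination of at most $(k+2)|\mathcal U|$ exponentials in $v_b$. Each choice multiplies this sum by at most

$$1-\alpha+\alpha(1-\nu\alpha)^{-1/2}\le\exp\big((1+12\alpha)\alpha^2/2\big).$$

The sum starts at $|\mathcal U|\le e^{\alpha^3k/2}$. So for every $u$,

$$\prod_b\chi(z_b)\le e^{(1+13\alpha)\alpha^2k/2}\le e^{(1+15\alpha)\gamma k}. \tag{2.4}$$

Every factor is at least $1$, and hence $\psi(z_b)\le\alpha^{-1}e^{\alpha^2k}\le e^{2\alpha^2k}$. Thus $t=z_b\sqrt{\alpha/k}$ satisfies $t^2\le5\alpha^2$. In this range $\ln\cosh t\ge(1-\alpha)t^2/2$, so $\psi(z_b)\ge e^{\gamma z_b^2/\alpha}$. By convexity,

$$E[e^{\gamma\tau_bz_b^2}]\le1-\alpha+\alpha e^{\gamma z_b^2/\alpha}\le\chi(z_b).$$

The right side of (2.4) therefore bounds $E[\exp(\gamma\sum_b\tau_bz_b^2)]$. Taking $\tau_b=1$ gives (2.2). The inequalities $x^+\le e^{\gamma x}/\gamma$ and $2\alpha\gamma k\ge9L$ give (2.3). ∎

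### 2.3. Rounding One Binary Digit

Assume (1.3), let $\varepsilon\le1/6$, and take $M$ from Theorem 4. Four more constants, depending only on $\varepsilon$, will be chosen in this order: a large integer $T$, a large integer $\ell_0$, a small $\alpha\le\min(1/100,1/T)$, and a small $\zeta\le1$. The notation $O(\cdot)$ hides absolute constants. The notation $O^*(\cdot)$ hides constants that may depend on $\varepsilon,T,\ell_0,\alpha$, but not on $\zeta$.

#### 2.3.1. Preparing the Instance

Put $\eta=\zeta L^{-3/2}$. Let $A$ have the rows $\pm c_i/\max(\lambda_i,1/\eta)$ for the nonexempt $i$. For small $\zeta$, Theorem 2 gives $E[f_h(AG_p)]\le1+3\varepsilon$.

Let $F_0$ be the span of the exempt rows and of the set found by Theorem 4. Then $\dim F_0=O_\varepsilon(h^{1+\varepsilon})$. Delete from $A$ all rows in $F_0$, and redefine $\mathcal D$ accordingly. Now

$$E[f_h(AG_p)]\le1+3\varepsilon,\qquad E\|AG_p\|_\infty\le M. \tag{2.5}$$

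In particular, $Q_{G_p}(u)=\frac\pi2(E|u\cdot G_p|)^2\le7M^2$ for $u\in\mathcal D$.

By repeated Gaussian elimination, as in [3], find $y\in[0,1]^r$ with at most $4n^2$ fractional coordinates such that

$$Cy=Cp,\qquad\sum_j(1-2p_j)u_j^2(y_j-p_j)=0\quad(u\in\mathcal D).$$

Since $t(1-t)$ is concave, $Q_{G_y}\le Q_{G_p}$ on $\mathcal D$. Truncate $y$ to $\ell_1=\ell_0+\lceil\log_24n^2\rceil$ binary digits. This changes each $c_i\cdot y$ by at most $1$, and each $Q_{G_y}(u)$ by at most $4\eta^2$.

#### 2.3.2. The Moves at One Level

As in [12], we remove the digits one at a time, at *levels* $\ell=\ell_1,\dots,1$. Some coordinates will be *retired* and left fractional until the end. From now on, $G_y$ is zero on the retired coordinates.

At the start of level $\ell$, all unretired $y_j$ are multiples of $2^{-\ell}$. Let $J$ be the set of those that are odd multiples. Partition $J$ into $Tk$ buckets $B$, possibly empty, so that

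$$|u_B|^2\le V(u):=(1+\alpha)\frac{|u_J|^2}{Tk}+\frac{4k\eta^2}\alpha\qquad(u\in\mathcal D). \tag{2.6}$$

This is done by the method of [17]. If the coordinates are assigned to buckets uniformly and independently, then

$$\sum_{u,B}\exp\Big(\frac\alpha{4\eta^2}\Big(|u_B|^2-(1+\alpha)\frac{|u_J|^2}{Tk}\Big)\Big)$$

has mean at most $|\mathcal D|Tk\le e^k$. Its conditional means are explicit sums of products. So we can find a partition for which it is at most $e^k$, and this gives (2.6).

The level has $T$ *rounds*, each using $k$ new buckets. In a round we are given a subspace $F\supseteq F_0$. Apply Theorem 6 to the vectors $u\in\mathcal D$ together with the vectors $u'$ defined by

$$u'_j=(1-2y_j)u_j^2/(2\eta),$$

where $y$ is the point at the start of the level. Since $|u'_j|\le|u_j|$, we may take $V(u')=V(u)$. Then choose signs $\sigma_1,\dots,\sigma_k$, and add to the current point the step

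$$Z=2^{-\ell}\sum_b\sigma_bv_b.$$

Retire the coordinates of $B_b$ at which $v_b$ is not $\pm1$. The point remains in $[0,1]^r$, and the other coordinates of $B_b$ become multiples of $2^{1-\ell}$.

Let $G'$ be the Gaussian vector with independent coordinates of variance $4^{-\ell}/T$ on $J$, and zero elsewhere.

**THEOREM 7.** *Let the signs be uniform and independent, and let $f$ be $f_h$ or $f_1$. For every $x$,*

$$E[f(x+AZ)]\le E[f(x+AG')]+O(\sqrt\alpha)\,E\|AG'\|_\infty+O^*(2^{-\ell}\zeta). \tag{2.7}$$

*Proof.* Let $\xi_b$ be independent copies of the symmetric variable of Section 1.1, with kernels $\tau_b=(1-\xi_b^2)/\alpha$. Take $\sigma_b=\operatorname{sign}\xi_b$ and $\tilde Z=2^{-\ell}\sum_b\xi_bv_b$.

We have $V(u)=O^*(e^{2L}\eta^2)$ because $|J|\le e^{2L}$. Also $(1+17\alpha)(1+\alpha)\le\nu^2$. Summing (2.3) over $\mathcal D$ and using (2.6), we obtain

$$\kappa:=E\big[\max_{u\in\mathcal D}(Q_{\tilde Z}(u)-Q_{\nu G'}(u))^+\big]=O^*(4^{-\ell}L^2\eta^2).$$

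Thus $\sqrt{L\kappa}=O^*(2^{-\ell}\zeta)$. Theorem 1 compares $\tilde Z$ with $\nu G'$, and replacing $\nu G'$ by $G'$ costs at most $10\alpha E\|AG'\|_\infty$.

It remains to bound the effect of $Z-\tilde Z=2^{-\ell}\sum_b\sigma_b(1-|\xi_b|)v_b$. Condition on the $|\xi_b|$. By Jensen's inequality, we may replace the signs by standard Gaussians at the cost of a factor $\sqrt{\pi/2}$ in the expected norm. Since $(1-|\xi_b|)^2\le\alpha\tau_b$, the resulting Gaussian sum has $Q\le\alpha Q_{\tilde Z}$. Applying Theorem 1 and averaging gives

$$E\|A(Z-\tilde Z)\|_\infty\le\sqrt{\pi\alpha/2}\,\big(\nu E\|AG'\|_\infty+O(\sqrt{L\kappa})\big).\qquad∎$$

#### 2.3.3. Updating the Variances

The estimates of this subsection hold for every choice of signs and subspaces. Let $y$ and $y'$ be the points at the start and end of a level. If $j\in J$ is not retired, then

$$y'_j(1-y'_j)=y_j(1-y_j)-4^{-\ell}+(1-2y_j)(y'_j-y_j).$$

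If $j$ is retired, the right side is still nonnegative, because it is linear in $y'_j$ and nonnegative at $y_j\pm2^{-\ell}$. So for $u\in\mathcal D$,

$$Q_{G_{y'}}(u)\le Q_{G_y}(u)-4^{-\ell}|u_J|^2+2\eta\,|u'\cdot(y'-y)|.$$

By (2.2) and the Cauchy–Schwarz inequality, the last term is at most $2^{1-\ell}\eta Tk\sqrt{2V(u)}$. On $J$ we have $y_j(1-y_j)\ge2^{-\ell-1}$, so

$$4^{-\ell}|u_J|^2\le2^{1-\ell}Q_{G_y}(u). \tag{2.8}$$

As long as $Q_{G_y}(u)\le8M^2$, it follows that

$$Q_{G_{y'}}(u)\le Q_{G_y}(u)-4^{-\ell}|u_J|^2+O^*(2^{-\ell/2}\zeta/L). \tag{2.9}$$

These errors are summable over $\ell$. For small $\zeta$, induction gives $Q_{G_y}(u)\le Q_{G_p}(u)+O^*(\zeta/L)\le8M^2$ at the start of every level. Theorem 1, with (2.5) and (2.8), then gives for small $\zeta$

$$E[f_h(AG_y)]\le1+4\varepsilon,\qquad E\|AG_y\|_\infty\le2M,\qquad E\|AG'\|_\infty\le\frac{3M}{\sqrt{2^\ell T}}. \tag{2.10}$$

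### 2.4. Searching the Tree

At the levels $\ell>\ell_0$, take $F=F_0$. In each round, try all $2^k$ signings and keep one that minimizes $\|AZ\|_\infty$. By (2.7) and (2.10), the total change in $Ay$ has maximum norm at most

$$O(M\sqrt T\,2^{-\ell_0/2})+O^*(\zeta).$$

We choose $\ell_0$, and later $\zeta$, so that this is at most $\varepsilon$. Call the resulting point $y^0$.

In the remaining $\ell_0T$ rounds, branch on all signings. This gives a tree with at most $2^{k\ell_0T}=n^{O_\varepsilon(1)}$ leaves. At a node with point $y$, write $x=A(y-y^0)$, and put $\theta=1+6\varepsilon$. We abandon a node if either of two bad events occurs:

(i) $f_h(x)\ge\theta$;

(ii) the step leading to the node has $\|AZ\|_\infty>2\varepsilon$.

At any other node, the rows with $x_i\ge\theta$ have rank less than $h$. We take $F$ to be the span of these rows and $F_0$. Such a row never moves again, so a leaf that is not abandoned has $\|x\|_\infty\le\theta+2\varepsilon$.

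To show that such a leaf exists, walk down the tree with uniform signs, stopping at a leaf or at an abandoned node.

*The first bad event.* Consider a node at which $t<T$ rounds of level $\ell$ are complete. Start from the Gaussian vector $G_y$ at the beginning of that level, and lower its variances on $J$ by $t4^{-\ell}/T$. Call the result $G^{(t)}$. This makes sense for all $t\le T$, since $y_j(1-y_j)\ge4^{-\ell}$ on $J$. Define

$$U=E[f_h(x+AG^{(t)})],$$

and put $U=f_h(x)$ after the last round. This function is used only in the analysis. Convexity gives $U\ge f_h(x)$, and (2.10) gives $U(\text{root})\le1+4\varepsilon$.

The vector $G^{(t)}$ is distributed as an independent sum $G'+G^{(t+1)}$. Apply Theorem 7, conditionally on $G^{(t+1)}$, to replace $G'$ by the step $Z$. At the end of a level, (2.9) and Theorem 1 let us also replace $G^{(T)}$ by $G_{y'}$. Hence one round raises the mean of $U$ by at most

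$$\delta=O(M\sqrt\alpha)+O^*(\sqrt\zeta),$$

where $\delta$ also bounds the error terms in (2.7). Choose $\alpha$ and $\zeta$ so that $\ell_0T\delta\le\varepsilon^2/8$. At the stopping node, $E[U]\le1+5\varepsilon$. So (i) has probability at most $(1+5\varepsilon)/(1+6\varepsilon)\le1-\varepsilon/2$.

*The second bad event.* Apply Theorem 7 to $f_1$, with every coordinate of $x$ equal to $-\varepsilon$. This gives

$$\varepsilon\Pr[\|AZ\|_\infty>2\varepsilon]\le E[(\|AG'\|_\infty-\varepsilon)^+]+\delta\le\varepsilon^{-2}E\|AG'\|_\infty^3+\delta.$$

The third moment of a Gaussian seminorm is at most an absolute constant times the cube of its mean. Using (2.10) and summing over the rounds, we find that (ii) has probability at most

$$O(M^3\varepsilon^{-3}T^{-1/2})+\varepsilon/8.$$

The first term does not involve $\ell_0$, so $T$ can be chosen first to make the total at most $\varepsilon/4$.

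The two probabilities sum to less than $1$, and so the search finds a leaf that is not abandoned. Its point $y$ satisfies, for every row of $C$,

$$|c_i\cdot(y-p)|\le1+(1+9\varepsilon)\max(\lambda_i,1/\eta).$$

For rows in $F_0$, only the truncation contributes.

Only retired coordinates are still fractional. Their number is

$$N\le\ell_1Tk\cdot2(\dim F_0+h+2)/\alpha=O_\varepsilon(h^{1+\varepsilon}L^2).$$

Round them by the method of [17], applied to $\sum_{i,\pm}e^{\pm tc_i\cdot(q-y)}$. By Hoeffding's lemma its mean is at most $2ne^{t^2N/8}$. The best $t$ adds at most $\sqrt{NL/2}$ to each discrepancy. Replacing $\varepsilon$ by $\varepsilon/9$, we have proved the following.

**THEOREM 8.** *Fix $\varepsilon>0$. Given $C$, $p$, $h$ and tolerances satisfying (1.3), a deterministic polynomial-time algorithm finds $q\in\{0,1\}^r$ such that*

$$\Delta_i(q)\le(1+\varepsilon)\lambda_i+O_\varepsilon(h^{1/2+\varepsilon}\ln^{3/2}n),\qquad1\le i\le n. \tag{2.11}$$

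### 2.5. The Model of Computation

Like Theorem 4 of [17], our algorithm works with real entries and evaluates exponentials. We count arithmetic operations, comparisons, square roots, exponentials and logarithms at unit cost. The total is $r^{O(1)}n^{O_\varepsilon(1)}$. We make no claim about bit complexity.

## 3. THE EXPECTED RANK OF THE VIOLATED ROWS

**THEOREM 9.** *Fix $\varepsilon>0$. Given $C\in[-1,1]^{n\times r}$, $p\in[0,1]^r$, $\rho\ge1$ and tolerances $\lambda_i\ge0$ satisfying (1.1), a deterministic polynomial-time algorithm finds $q\in\{0,1\}^r$ such that*

$$\Delta_i(q)\le(1+\varepsilon)\lambda_i+O_\varepsilon(\rho^{1/2+\varepsilon}\ln^2n),\qquad1\le i\le n. \tag{3.1}$$

*Proof.* We may assume that $\varepsilon\le1/2$ and, by raising the tolerances, that $\lambda_i\ge\sqrt L$. Write $\Delta_i=\Delta_i(X)$ and $\sigma_i^2=E[\Delta_i^2]$.

If $\sigma_i\ge2\lambda_i$, then $E[\Delta_i^4]\le3\sigma_i^4+\sigma_i^2\le4\sigma_i^4$. The Paley–Zygmund inequality gives $\Pr[\Delta_i>\lambda_i]\ge9/64$. By (1.1), the violation probabilities of linearly independent rows sum to at most $\rho$. So these rows have rank at most $8\rho$, and we declare them exempt.

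For every other row, the inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives

$$E\big[\exp(\pm\sqrt L\,c_i\cdot(X-p)/\lambda_i)\big]\le e^{4L}.$$

Hence $R=\sum_i(\Delta_i/\lambda_i-5\sqrt L)^+$, summed over these rows, has mean at most $2ne^{-L}/\sqrt L\le1$. If $I$ is an independent set of at most $h$ of them, then

$$\sum_{i\in I}\Delta_i/\lambda_i\le h+5\sqrt L\,\operatorname{rk}\{i:\Delta_i>\lambda_i\}+R.$$

Take $h=\lceil8\rho\sqrt L/\varepsilon\rceil$. Then (1.3) holds with tolerances $(1+\varepsilon)\lambda_i$ on the nonexempt rows. Apply Theorem 8 and rescale $\varepsilon$. ∎

The value of $\rho$ need not be known. We can try $\rho=1,2,4,\dots$ and return the first output that satisfies (3.1).

*Comparison with Raghavan's theorem.* Let the entries be nonnegative and put $s_i=c_i\cdot p$. Let $D(s,x)$ be the number $\delta>0$ with $[e^\delta/(1+\delta)^{1+\delta}]^s=x$. Theorem 4 of [17] gives $\Delta_i\le s_iD(s_i,1/2n)$.

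For $1\le\rho\le n$, the tolerances $s_iD(s_i,\rho/2n)$ make the expected number of violated rows at most $\rho$, so they satisfy (1.1). With $\rho=1$ we recover Raghavan's bound up to the factor $1+\varepsilon$ and a term that is of lower order when $s_i/\ln^3n\to\infty$. Larger $\rho$ gives smaller tolerances on every matrix.

Linear dependence lowers them further. Suppose the rows fall into groups of rank at most $d$. Then (1.1) holds as soon as the probabilities that the groups contain a violated row sum to at most $\rho/d$. The sizes of the groups do not enter, and the algorithm need not know the groups.

*Comparison with later work.* The recent algorithm for the Komlós problem [10] gives errors of the order of the largest Euclidean column norm. That bound is incomparable with ours, since a column norm can be $\sqrt n$ even at rank one.

Several other methods take account of correlations among rows.

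- Chaining can be made deterministic [4] and combined with partial coloring [15], at the cost of constant factors.
- Rothvoss [18] treats symmetric convex sets of large Gaussian measure, by a randomized partial coloring.
- The pseudorandom generator of [16] applies when randomized rounding itself has a fair chance of success, and takes quasipolynomial time to enumerate.

For an illustration of Theorem 8, let every $p_j=1/2$, and split the coordinates into $d\approx3\log_2r$ equal blocks. Take as rows all intervals and all unions of blocks. The matrix has rank $r$. Raghavan's bound, Spencer's bound [20] and the true error of randomized rounding are all of order $\sqrt{r\ln r}$.

The largest interval error, however, has mean $O(\sqrt r)$, and the unions have rank $d$. So (1.3) holds with $h=d^2$ and $\lambda_i=O(\sqrt r)$, and we obtain error $O(\sqrt r)$. This matrix is easy to round by hand, but the algorithm is told nothing of its structure.

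*Limits of the bound.* For a Hadamard matrix of order $\rho$, with $p_j=1/2$ and $\lambda_i=0$, every $q$ has some $\Delta_i\ge\sqrt\rho/2$. So the exponent of $\rho$ cannot be below $1/2$.

Next take a random sign matrix with $r=\lceil\ln^5n\rceil$, $p_j=1/2$ and $\lambda_i=\sqrt{rL/2}$. Hoeffding's inequality gives (1.1) with $\rho=1$. For fixed $q$ and $0<\varepsilon<1$, the rows independently exceed $(1-\varepsilon)\lambda_i$ with probability $n^{-(1-\varepsilon)^2+o(1)}$. A union bound over the $2^r$ vectors shows that, for large $n$, some matrix has such a row for every $q$. Since $\ln^2n=o(\lambda_i)$, the coefficient of $\lambda_i$ cannot be below $1$.

## 4. PACKING PROBLEMS

Let $C$ have entries in $[0,1]$. Consider maximizing $c_1\cdot q$ over $q\in\{0,1\}^r$, subject to $c_i\cdot q\le b$ for $2\le i\le n$. Let $x^*$ solve the linear relaxation. As in [17], scale it to $p=(1-\delta)x^*$, where $0<\delta<1$.

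**THEOREM 10.** *For each fixed $\varepsilon>0$ there is a constant $K$ with the following property. Suppose the constraints with $\Delta_i(X)>\delta b/(1+2\varepsilon)$ have expected rank at most $\rho$, where $\rho\ge1$, and that $\delta b\ge K\rho^{1/2+\varepsilon}\ln^2n$. Then we can find in deterministic polynomial time a feasible $q$ with*

$$c_1\cdot q\ge(1-\delta)\,c_1\cdot x^*-O_\varepsilon(\rho^{1/2+\varepsilon}\ln^2n).$$

*Proof.* Give the objective row tolerance $0$, which raises the expected rank by at most $1$. Apply Theorem 9. Each constraint has value at most

$$(1-\delta)b+\frac{1+\varepsilon}{1+2\varepsilon}\,\delta b+O_\varepsilon(\rho^{1/2+\varepsilon}\ln^2n),$$

and this is at most $b$ when $K$ is large. ∎

## 5. CONCLUDING REMARKS

Up to the errors in (3.1), deterministic rounding requires only that the constraints violated by a random rounding have small expected rank. Several questions remain.

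(1) Can the additive term be reduced to $O_\varepsilon(\sqrt{\rho\ln(2+n/\rho)})$? Our factor $\rho^\varepsilon$ comes only from Theorem 3.

(2) Can the exponent of the running time be made independent of $\varepsilon$? The dependence comes from enumerating the signs.

(3) Condition (1.1) counts deviations on both sides of the mean. For packing, does it suffice to count deviations above it?

(4) We have not treated the vector selection problem of [17], in which one variable of each group must be rounded to $1$. Does Theorem 9 extend to it?
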